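# A Short Proof of the VC-Dimension Bound for Uncovered Regions, and Its Failure in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query point is *uncovered* by a dataset if fewer than $k$ tuples lie within Euclidean distance $\rho$ of it. Asudeh, Shahbazi, Jin, and Jagadish state that the uncovered regions of $n$ tuples in $\mathbb{R}^d$ have VC-dimension $O((d+1)n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil+1})$. For the family obtained as the dataset varies, we give a short proof of this bound, in a stronger form, for $d=2$ and for every $d\ge4$. It uses only the Sauer–Shelah lemma, the VC-dimension of a ball, and the fact that planar graphs are 6-colorable. The case $d=3$ cannot be proved, because it is false: for fixed $k$, we show that the VC-dimension is $\Theta(n\log n)$ rather than $O(n)$.

**KEYWORDS.** Data Coverage; VC-Dimension; Geometric Coloring; Congruent Balls

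## 1 INTRODUCTION

A learned model deserves little trust at a query that resembles few of its training examples. Asudeh et al. [2] formalize this concern for continuous attributes through the *uncovered region* of a dataset, and propose to learn that region from random samples. Their sample-size guarantee rests on their main theorem [2, Theorem 3], which bounds the VC-dimension of the region by

$$O\big((d+1)\,n^{\lfloor d/2\rfloor}\,k^{\lceil d/2\rceil+1}\big). \tag{1}$$

Their argument counts the cells of the $k$-th order Voronoi diagram, describes the region by $k$ balls in each cell, and adds up the VC-dimensions of all these balls. The last step is not valid in general, since combining ranges can cost an extra logarithmic factor [7, 10].

We dispense with the Voronoi diagram. Coverage is a Boolean function of membership in $n$ balls, so standard counting gives $O(dn\log n)$. This already implies (1) for $d\ge4$. In the plane, we remove the logarithm by applying one coloring lemma twice, first to the query points and then to the tuples. In three dimensions, the logarithm is real.

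**Summary of contributions.**

- For $d=2$, we prove the bound $125\,nk$, where (1) gives $O(nk^2)$. (§ 3)
- For every $d$, we record the bound $2(d+1)n\log(3n)$. Together, the two bounds prove (1) with an absolute constant for $d=2$ and all $d\ge4$. (§ 4.1)
- For $d=3$ and $n\ge2k$, we prove the lower bound $\frac{n}{4k}\lfloor\log\frac nk\rfloor$. It holds for any fixed $\rho\in(0,1]$, with tuples and queries in the unit cube. Hence (1) is false for $d=3$. (§ 4.2)

The simplified proof consists of Lemmas 1–4 and Theorems 5 and 6. The longer § 4.2 serves only to show that the excluded case must be excluded.

## 2 PROBLEM DEFINITION

### 2.1 Data and Coverage Model

A dataset $\mathcal D$ is a list of $n\ge1$ tuples in $\mathbb R^d$, possibly with repetitions. Given $\rho>0$, let $\circ_t$ be the closed ball of radius $\rho$ centered at the tuple $t$. All balls and disks are closed and Euclidean, and logarithms are in base 2.

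**Definition 1 (Uncovered Region [2]).** *For an integer $k\ge1$, the uncovered region of $\mathcal D$ consists of the points that lie in fewer than $k$ of the balls $\circ_t$, $t\in\mathcal D$.*

### 2.2 Problem Formulation

The *trace* of a set $R$ on a finite set $Q$ is $R\cap Q$. A family *shatters* $Q$ if its traces include every subset of $Q$. Its *VC-dimension* is the largest size of a set that it shatters.

**Problem 1.** *Bound $V(d,n,k)$, the VC-dimension of the family of uncovered regions with threshold $k$, taken over all datasets of $n$ tuples in $\mathbb R^d$ and all $\rho>0$.*

The family is left implicit in [2]. Problem 1 matches the proof given there, which treats each ball as a free range. If the dataset were fixed and only $\rho$ varied, the regions would be nested and the VC-dimension would be at most 1.

Our upper bounds pass to every subfamily, so they also apply when $\rho$ is fixed and the data are normalized to $[0,1]^d$. Our lower bound holds under both restrictions. As in [2, § 4], we consider (1) only for $d\ge2$.

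### 2.3 Review: Counting Traces

We quote two facts about VC-dimension.

- A family of VC-dimension at most $v$, where $v\ge1$, has at most $(em/v)^v$ traces on $m\ge v$ points. This is the Sauer–Shelah lemma [14, 15], in the form given in [5].
- Balls in $\mathbb R^d$ have VC-dimension $d+1$ [9].

The following consequence is standard [3, 5].

**Lemma 1.** *Let $\mathcal R$ have VC-dimension at most $v$, where $v\ge1$, and fix $r,k\ge1$. The sets*

$$\{q : q\text{ lies in fewer than }k\text{ of }R_1,\dots,R_r\},\qquad R_1,\dots,R_r\in\mathcal R,$$

*form a family of VC-dimension at most $2vr\log(3r)$.*

*Proof.* Suppose that $m$ points are shattered. We may assume $m\ge v$. The traces of $R_1,\dots,R_r$ determine the trace of the resulting set, so $2^m\le(em/v)^{vr}$. With $x=m/(vr)$, this reads $2^x\le erx$. The inequality $ey\le e^y$ at $y=(x\ln2)/2$ gives $ex\le3\cdot2^{x/2}$. Hence $2^{x/2}\le3r$, that is, $m\le2vr\log(3r)$. □

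## 3 TWO DIMENSIONAL COVERAGE

The logarithm in Lemma 1 depends on the number $r$ of sets being combined. We will group the $n$ disks into unions, whose number depends only on $k$, without changing the uncovered region.

### 3.1 Review: Coloring Points with Respect to Disks

All the geometry we need is in the following well-known lemma (see [11]).

**Lemma 2.** *Every finite set $P\subset\mathbb R^2$ can be colored with six colors so that each disk containing at least two points of $P$ contains two of different colors.*

*Proof.* Join $p,q\in P$ by a segment whenever some disk has trace $\{p,q\}$ on $P$. The segment lies in that disk, so it contains no third point of $P$.

Consider two such segments with no common endpoint, given by disks with centers $c,c'$ and radii $\rho,\rho'$. The function

$$x\mapsto(\|x-c\|^2-\rho^2)-(\|x-c'\|^2-\rho'^2)$$

is affine. It is negative at both ends of the first segment and positive at both ends of the second, so the segments are disjoint. The graph is therefore planar. By Euler's formula, each of its subgraphs has a vertex of degree at most 5, so it has a proper 6-coloring.

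Now take a disk containing at least two points of $P$. Move its center slightly so that the distances to the points of $P$ become distinct, while the points in the disk remain nearer than all others. The two points nearest to the new center lie in the original disk and are joined by a segment. Hence their colors differ. □

### 3.2 Bounding the VC-Dimension

We first color the query points, following Dobkin and Gunopulos [8].

**Lemma 3.** *Unions of at most $s$ disks have VC-dimension at most $6s$.*

*Proof.* Color a shattered set $Q$ by Lemma 2, and let $I$ be a largest color class. Some union of at most $s$ disks has trace $I$. Each of these disks sees only one color, so it contains at most one point of $Q$. Thus $|Q|/6\le|I|\le s$. □

Next, we color the tuples.

**Lemma 4.** *Every finite set $P\subset\mathbb R^2$ can be partitioned into at most $6^{k-1}$ classes so that each disk containing $i$ points of $P$ meets at least $\min(i,k)$ classes.*

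*Proof.* Start with a single class. Repeat $k-1$ times: split every class into at most six by applying Lemma 2 to that class. As long as a disk meets fewer classes than it contains points, it contains two points of one class. The next round then increases the number of classes it meets. □

**Theorem 5.** $V(2,n,k)\le125\,nk$.

*Proof.* Put $c=6^{k-1}$. If $n\le c$, then Lemma 1 with $v=3$ and $r=n$ gives $V(2,n,k)\le6n\log(6^k)\le16nk$. So assume $n>c$, and put $s=\lceil n/c\rceil\le2n/c$.

Let $Q$ be a shattered set, and consider any dataset $\mathcal D$ and radius $\rho$. We may assume that the tuples are distinct, because enlarging $\rho$ slightly and then moving the tuples slightly preserves the trace of every $\circ_t$ on $Q$.

Partition $\mathcal D$ by Lemma 4, and cut each class into as few pieces of size at most $s$ as possible. This yields at most $c+n/s\le2c$ pieces. Add empty pieces to make exactly $2c$. Let $W_i$ be the union of the disks $\circ_t$ over the tuples $t$ in piece $i$.

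A point $q$ lies in $W_i$ exactly when the disk of radius $\rho$ around $q$ meets piece $i$. If this disk contains at least $k$ tuples, it meets at least $k$ classes, and hence at least $k$ pieces. If it contains fewer than $k$ tuples, it meets fewer than $k$ pieces. Therefore

$$q\text{ is uncovered}\iff q\text{ lies in fewer than }k\text{ of }W_1,\dots,W_{2c}.$$

So $Q$ is shattered by the family in Lemma 1, where $r=2c$ and $\mathcal R$ consists of the unions of at most $s$ disks. By Lemma 3 we may take $v=6s$, which gives

$$|Q|\le24\,sc\log(6c)\le48\,nk\log6\le125\,nk.\qquad\square$$

## 4 MULTI-DIMENSIONAL COVERAGE

### 4.1 The Upper Bound

**Theorem 6.** *For all $d,n,k\ge1$, we have $V(d,n,k)\le2(d+1)n\log(3n)$. Moreover, if $d=2$ or $d\ge4$, then*

$$V(d,n,k)\le42\,(d+1)\,n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil+1}.$$

*Proof.* The first bound is Lemma 1 for balls, with $v=d+1$ and $r=n$. Since $\log(3n)\le2n$, it is at most $4(d+1)n^2$, which gives the second bound for $d\ge4$. For $d=2$, Theorem 5 gives $125\,nk\le42\cdot3\,nk^2$. □

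For $d=3$, the expression (1) is $O(nk^3)$. Theorem 6 proves this whenever $\log(3n)\le k^3$. It also shows that (1) becomes true for all $d\ge2$ if the exponent of $n$ is changed to $\lceil d/2\rceil$.

### 4.2 The Bound Fails in Three Dimensions

We will shatter $L2^{L-1}$ points using unions of $2^L$ unit balls. The set system is a version of the dyadic system of Pach and Tardos [13], and its numerical encoding is of the kind used by Cao, Xiao, and Zhao [6]. Their balls have varying radii, whereas coverage requires equal radii. We obtain equal radii by placing the centers on a cylinder and the query points on a torus.

#### 4.2.1 A membership test for unit balls

For angles $\theta,\varphi\in[0,1]$ and integers $\tau,\sigma\ge1$, define

$$c(\theta,\tau)=(\cos\theta,\ \sin\theta,\ z),\qquad p(\varphi,\sigma)=(r\cos\varphi,\ r\sin\varphi,\ h),$$

where $z=100^{-\tau}$, $h=100^{-\sigma}$, and $r=1-\sqrt{1-h^2}$. Both points lie in $[0,1]^3$.

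**Lemma 7.** *Put $x=|\theta-\varphi|$ and $g=\tau-\sigma$.*

*(i) If $g\ge0$ and $x<10^{-g}$, then $\|c(\theta,\tau)-p(\varphi,\sigma)\|<1$.*

*(ii) If $g<0$ or $x\ge3\cdot10^{-g}$, then $\|c(\theta,\tau)-p(\varphi,\sigma)\|>1$.*

*Proof.* Since $r^2+h^2=2r$, we have

$$\|c-p\|^2-1=2r(1-\cos x)-z(2h-z).$$

Here $r/h^2=1/(2-r)\in[\frac12,1]$. Also, $x^2/2\le2(1-\cos x)\le x^2$, because $x\le1$. Writing $\lambda=z/h=100^{-g}$, we obtain

$$\frac{\|c-p\|^2-1}{h^2}=\kappa x^2-\lambda(2-\lambda)\qquad\text{for some }\kappa\in[\tfrac14,1].$$

In case (i), $\kappa x^2<\lambda\le\lambda(2-\lambda)$. In case (ii), either $\lambda\ge100$, so that $\lambda(2-\lambda)<0$, or $\kappa x^2\ge9\lambda/4>\lambda(2-\lambda)$. □

#### 4.2.2 Encoding the edges of a hypercube

Fix $L\ge1$ and consider the hypercube on the words $\{1,2\}^L$. An edge $E$ in direction $j$ joins two words $\beta,\alpha$ that differ only in position $j$, where $\beta_j=1$ and $\alpha_j=2$. There are $L2^{L-1}$ edges. We say that a pair of words $(a,b)$ *climbs* $E$ if both of the following hold:

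- **(A)** $a_i=\alpha_i$ for all $i\le j$.
- **(B)** $b_i=\beta_i$ for all $i\ge j$.

**Lemma 8.** *There are points $p_E\in[0,0.01]^3$ and $c_{a,b}\in[0,1]^3$ such that $\|c_{a,b}-p_E\|<1$ if $(a,b)$ climbs $E$, and $\|c_{a,b}-p_E\|>1$ otherwise.*

*Proof.* Put $T_i=4^i$ and $\delta_i=10^{1-T_i}$. Let $c_{a,b}=c(\theta,\tau)$ and $p_E=p(\varphi,\sigma)$, where

$$\theta=\sum_{i=1}^La_i\delta_i+\delta_{L+1},\qquad\tau=T_1+\sum_{i=1}^Lb_iT_{i+1},$$

$$\varphi=\sum_{i=1}^j\alpha_i\delta_i,\qquad\sigma=\sum_{i=j}^L\beta_iT_{i+1}.$$

Both angles lie in $[0,1]$, and $p_E\in[0,0.01]^3$ because $r\le h\le0.01$. We estimate $x=|\theta-\varphi|$ and $g=\tau-\sigma$.

*The angle.* Note that $2\sum_{l>i}\delta_l\le3\delta_{i+1}\le\delta_i/2$ for every $i\ge1$. If (A) holds, then $\delta_{j+1}\le x\le3\delta_{j+1}$. If (A) first fails at position $i\le j$, then $x\ge\delta_i-3\delta_{i+1}\ge\delta_j/2$. In both cases, $x\ge\delta_{j+1}$.

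*The height.* Write

$$g=\Big(T_1+\sum_{i<j}b_iT_{i+1}\Big)+\sum_{i\ge j}(b_i-\beta_i)T_{i+1}.$$

The term in parentheses lies in $[T_j,3T_j]$. The last sum is zero if (B) holds. Otherwise it is a nonzero multiple of $T_{j+1}=4T_j$, since its highest nonzero term outweighs the rest. Thus (B) gives $T_j\le g\le3T_j$, and its failure gives $g<0$ or $g\ge T_{j+1}$.

There are now three cases.

1. If (A) and (B) hold, then $g\ge0$ and $x\le30\cdot10^{-4T_j}<10^{-3T_j}\le10^{-g}$.
2. If (B) holds and (A) fails, then $x\ge5\cdot10^{-T_j}\ge5\cdot10^{-g}$.
3. If (B) fails, then either $g<0$, or $x\ge10\cdot10^{-T_{j+1}}\ge10\cdot10^{-g}$.

Lemma 7(i) applies in the first case, and Lemma 7(ii) applies in the other two. □

#### 4.2.3 Shattering the edges

**Theorem 9.** *Let $L,k\ge1$, $n\ge k2^L$, and $\rho\in(0,1]$. Some set of $L2^{L-1}$ points in $[0,1]^3$ is shattered by the uncovered regions, with radius $\rho$ and threshold $k$, of datasets of $n$ distinct tuples in $[0,1]^3$. Consequently,*

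$$V(3,n,k)\ge\frac n{4k}\Big\lfloor\log\frac nk\Big\rfloor\qquad\text{for }n\ge2k.$$

*Proof.* We may take $\rho=1$, since scaling by $\rho$ keeps all points in the unit cube. Let $S$ be any set of edges of the hypercube.

Put a token on every word. In round $j=1,\dots,L$, exchange the tokens at the two ends of each edge of $S$ in direction $j$. Every word always holds exactly one token.

A token that starts at $b$ and ends at $a$ is at $(a_1,\dots,a_{j-1},b_j,\dots,b_L)$ before round $j$, and at $(a_1,\dots,a_j,b_{j+1},\dots,b_L)$ after it. Hence $(a,b)$ climbs an edge $E$ in direction $j$ exactly when this token moves along $E$ from $\beta$ to $\alpha$ in round $j$. Some token makes that move if and only if $E\in S$.

Form a dataset from $k$ copies of $c_{a,b}$ for each of the $2^L$ tokens, together with $n-k2^L$ copies of $(1,1,1)$. The point $(1,1,1)$ is at distance more than 1 from every $p_E$. By Lemma 8, $p_E$ lies in at least $k$ balls if $E\in S$, and in none otherwise. All the distance comparisons are strict, so a small perturbation within the cube makes the tuples distinct.

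Since $S$ was arbitrary, the points $p_E$ are distinct and shattered. For the last claim, take $L=\lfloor\log(n/k)\rfloor$, so that $2^{L-1}\ge n/(4k)$. □

For each fixed $k$, Theorems 6 and 9 give $V(3,n,k)=\Theta(n\log n)$. This contradicts the bound $O(nk^3)$ asserted by (1).

## 5 RELATED WORK

The coverage model and the bound (1) come from [2]. We are not aware of another proof of that bound. Lemma 1 is the counting argument of Blumer et al. [5] and of Baum and Haussler [3], so the case $d\ge4$ needs no new idea. Bhusal et al. [4] apply the same estimate to unions of balls.

Dobkin and Gunopulos [8] proved that unions of $s$ halfspaces in $\mathbb R^3$ have VC-dimension at most $4s$. Lemma 3 is the version for disks, with six colors in place of four. Lemma 2 is the Delaunay-graph coloring used by Even et al. [11]. Colorings of the kind in Lemma 4 were studied by Aloupis et al. [1], and repeated refinement is a standard way to obtain them. What we add in the plane is the use of such a coloring to express coverage through $2\cdot6^{k-1}$ unions, which removes the factor $\log n$.

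Eisenstat and Angluin [10] showed that unions can incur a logarithmic factor in abstract range spaces. Csikós, Mustafa, and Kupavskii [7] proved this for halfspaces in dimension $d\ge4$, using the constructions of [12, 13]. A transfer to congruent balls appears in [4]. It is stated there for $d\ge3$, but the halfspace result it invokes requires $d\ge4$, and is false for $d=3$ by [8].

The closest work to § 4.2 is that of Cao, Xiao, and Zhao [6]. They realize the Pach–Tardos system by balls in $\mathbb R^3$ of nearly equal radii, encoding one coordinate additively and the other multiplicatively. They note that their proof does not give equal radii. Lemma 8 uses the same type of encoding, and the token argument is a form of the path argument in [13] and [6, Lemma 2.1]. Our addition is Lemma 7, which makes the radii exactly equal.

## 6 EXTENSIONS AND FUTURE WORK

**Dependence on the threshold.** We used $6^{k-1}$ classes because they are the easiest to construct, and we have not optimized the dependence on $k$ in Theorem 5. For $d=3$, our upper and lower bounds differ when $k$ grows with $n$.

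**Bounded precision.** The construction in § 4.2 uses extremely small distances. It refutes a worst-case bound over real coordinates, and does not address data stored with fixed precision.

## 7 CONCLUSION

The bound of Asudeh et al. holds for $d=2$ and for all $d\ge4$, by one counting lemma and one planar coloring lemma. It fails for $d=3$, where the correct order for fixed $k$ is $n\log n$. In every dimension, $2(d+1)n\log(3n)$ is a valid replacement.
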